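\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Et}{\tilde{\mathbf{E}}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\tp}{^\top}
\newcommand{\inv}{^{-1}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\tr}{tr}

\title{The D$^2$-LQG Theorem: a Short Proof for Mean Entropy Constraints and a Counterexample for Pointwise Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Falconi, Ferrante and Zorzi gives the value and the unique optimal policy of finite-horizon, state-feedback LQG control with one relative entropy constraint per time step. As printed, with each constraint imposed at every state, the theorem is false. We prove that all its conclusions hold, with the same formulas and the same assumptions on the data, when each constraint is imposed in the mean over the state. The proof consists of one completion of squares and an explicit reply of the adversary to each controller. It needs no minimax theorem, Lagrange duality or dynamic programming. For the constraints as printed, we give a necessary and sufficient condition for the value formula, and we prove the whole theorem under that condition. The condition fails, for instance, whenever there are at least two steps, the radii do not depend on the state, and the state matrix is nonzero.
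\end{abstract}

\noindent\emph{Key words:} Distributionally robust control; Relative entropy; Riccati recursion; Completion of squares.

\section{Introduction}

A Linear Quadratic Gaussian (LQG) controller is tuned to one noise distribution. Distributionally robust control replaces that distribution with an ambiguity set and minimizes the largest expected cost over the set. For sets defined by relative entropy, the basic reference is Petersen, James and Dupuis \cite{PJD}. They bound the entropy of the whole noise trajectory by an expected budget, and reduce the problem to risk-sensitive control, whose state-feedback solution is due to Jacobson \cite{Jac}.

A single budget can be spent almost entirely at one instant. To prevent this, Falconi, Ferrante and Zorzi \cite{FFZ} give each time step its own budget, and call the result the D$^2$-LQG problem. Their main theorem \cite[Theorem 4.1]{FFZ} makes three assertions:
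\begin{enumerate}
\item the value is the minimum of an explicit function $W$ of one multiplier per step;
\item this minimum is attained;
\item the linear feedback built from the minimizer is the unique optimal policy.
\end{enumerate}
Their argument uses dynamic programming, Sion's minimax theorem, Lagrange duality over densities, the duality between free energy and entropy, Jacobson's theorem and a convexity lemma for $W$.

We know of no other proof. Related results on linear policies concern different ambiguity sets. In \cite{TIKK} the noise terms satisfy an orthogonality condition. In the exact solution of \cite{FFZFL} they are independent, and state-dependent radii are handled there by an approximation scheme. Correlated noise is allowed in \cite{NKLF}, within a single Wasserstein ball. These works match an upper and a lower bound through a finite-dimensional minimax problem.

The purpose of this paper is to give a simple proof, and this requires a correction. \emph{The theorem cannot be proved as printed, because it is false.} In \cite{FFZ} the budget of step $t$ must be respected at every value of the state $x_t$. The formulas of \cite{FFZ} instead solve the problem in which the budget of step $t$ is respected on average over $x_t$, still separately for each $t$. For this problem we prove all three assertions, with no additional hypothesis and over all measurable state feedbacks (Theorem \ref{th:main}). For the printed problem we determine exactly when the three assertions hold, and prove them in those cases (Theorem \ref{th:point}). The performance guarantee of the controller of \cite{FFZ} is valid in both problems.

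The proof rests on one algebraic identity, valid along every trajectory. Its expectation gives the upper bound. Its derivative in the multipliers shows that a Gaussian adversary spends each budget exactly. Its derivative in the trajectory gives the lower bound and uniqueness: against any other controller, the adversary replays the same perturbation, multiplied at each step by the scalar that fits the new budget.

Several ingredients are classical. Completing squares is the standard verification method for linear quadratic games \cite{BB}, and the derivative in the multipliers is an envelope argument. Driving the noise by an autonomous copy of the worst-case state is a device of Hansen and Sargent \cite{HS}. The passage from a strategy with memory to a Markov one with the same marginals is due to Derman and Strauch \cite{DS}. We have not seen elsewhere the rescaling argument, which replaces the duality and minimax theorems, or the results of Section \ref{sec:point}.

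Section \ref{sec:pb} defines the two problems. Section \ref{sec:worst} computes the worst performance of the linear controller, and Section \ref{sec:policy} proves its optimality under mean constraints. Section \ref{sec:point} treats pointwise constraints, Section \ref{sec:ext} treats input-dependent budgets, and Section \ref{sec:conc} concludes. Appendix \ref{app} lists the elementary properties of relative entropy that we use.

\subsection*{Notation}
The determinant of $A$ is $|A|$, and $\|\cdot\|$ is the Euclidean norm. The Gaussian law with mean $\mu$ and covariance $\Sigma$ is $\Nc(\mu,\Sigma)$. We identify laws with their densities. The relative entropy is $\Rc(p\|q)=\int p\ln(p/q)$, and is $+\infty$ if $p$ is not absolutely continuous with respect to $q$. Statements of \cite{FFZ} are quoted and numbered from its arXiv version.

\section{Problem formulation}\label{sec:pb}

The system and the cost of a trajectory are
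\begin{gather}
x_{t+1}=Ax_t+Bu_t+v_t,\qquad t=0,\dots,N,\qquad x_0=\bar x_0,\label{eq:sys}\\
C=\half\sum_{t=0}^N\big(x_t\tp Qx_t+u_t\tp Ru_t\big)+\half x_{N+1}\tp Q_{N+1}x_{N+1},\notag
\end{gather}
with $x_t,v_t\in\R^n$ and $u_t\in\R^m$. As in \cite{FFZ}, $\bar x_0$ is deterministic, $Q\succeq0$, $R\succ0$, $Q_{N+1}\succ0$, and $(A,Q)$ is observable. The nominal noise law is $f=\Nc(0,V)$ with $V\succ0$. The budgets are defined by numbers $d_t>0$ and by the signal $z_t=E_1x_t$.

A control policy $\pi$ is a sequence of measurable maps $u_t=\pi_t(x_t)$. An adversary policy $\gamma$ is a sequence of measurable kernels: given the past, $v_t$ has law $\tilde f_t=\gamma_t(x_t,u_t)$. We write $\Et$ for the expectation under $(\pi,\gamma)$, and set $J(\pi,\gamma)=\Et\,C\in[0,\infty]$ and $\Rc_t=\Rc(\tilde f_t\|f)$. The \emph{pointwise} and the \emph{mean} constraints are, respectively,
\begin{align}
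\Rc(\gamma_t(x,u)\|f)&\le d_t+\half\|E_1x\|^2\quad\text{for all }(x,u),& t&=0,\dots,N,\tag{P}\label{eq:P}\\
\Et\,\Rc_t&\le d_t+\half\Et\|z_t\|^2,& t&=0,\dots,N.\tag{M}\label{eq:M}
\end{align}
The paper \cite{FFZ} imposes \eqref{eq:P}, which implies \eqref{eq:M}. We denote by $V_0^{\rm P}(\bar x_0)$ and $V_0^{\rm M}(\bar x_0)$ the value of $\inf_\pi\sup_\gamma J(\pi,\gamma)$ when $\gamma$ is subject to \eqref{eq:P} and to \eqref{eq:M}, respectively. The values $V_t^{\rm P}(x)$ and $V_t^{\rm M}(x)$ refer to the problems started from $x$ at time $t$.

Two control policies are identified if they agree at $\bar x_0$ for $t=0$ and Lebesgue almost everywhere for $t\ge1$. Uniqueness can only be meant in this sense, since noise of finite relative entropy has a density.

We now recall the formulas of \cite{FFZ}. Given $\lambda=(\lambda_0,\dots,\lambda_N)$, put $P_{N+1}=Q_{N+1}$ and, for $t=N,\dots,0$,
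\begin{equation}\label{eq:ric}
\begin{aligned}
X_t&=\big(P_{t+1}\inv+BR\inv B\tp-V/\lambda_t\big)\inv, &
P_t&=Q+\lambda_tE_1\tp E_1+A\tp X_tA,\\
c_t&=\lambda_td_t-\tfrac{\lambda_t}{2}\ln\big|I-P_{t+1}V/\lambda_t\big|, &
W_t(x,\lambda)&=\half x\tp P_tx+\textstyle\sum_{s=t}^Nc_s.
\end{aligned}
\end{equation}
Here $\lambda$ ranges over the set $\Lambda$ defined backwards by $\lambda_t>\max\eig(P_{t+1}V)$. If $P_{t+1}\succ0$, this inequality gives $X_t\succ0$. Then $P_t\succ0$ as well, because $y\tp P_ty=0$ forces $Qy=Ay=0$, and so $y=0$ by observability. Hence $\Lambda$ is nonempty and open, and all these quantities are smooth on it. Note that $W_t$ depends on $\lambda$ only through $\lambda_t,\dots,\lambda_N$. Finally, let
\begin{equation}\label{eq:gains}
K_t=R\inv B\tp X_tA,\qquad M_t=VX_tA/\lambda_t,\qquad
\Sigma_t=\big(V\inv-P_{t+1}/\lambda_t\big)\inv,
\end{equation}
and let $g_t(\cdot|x)=\Nc(M_tx,\Sigma_t)$. Inside an expectation, $g_t$ is evaluated at the current state.

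The change of coordinates $x\mapsto V^{-1/2}x$ turns $P_t$ into $V^{1/2}P_tV^{1/2}$ and preserves costs, entropies, $\Lambda$, $W_t$ and the policies defined by \eqref{eq:gains}. \emph{In all proofs we therefore take $V=I$.}

\section{Worst performance analysis}\label{sec:worst}

We first evaluate the candidate controller.

\begin{theorem}\label{th:worst}
The function $W_0(\bar x_0,\cdot)$ attains its minimum $W^\star$ on $\Lambda$. Let $\lambda^\star$ be any minimizer, mark the associated quantities with a star, and put
\[
\pi_t^\star(x)=-K_t^\star x,\qquad \gamma_t^\star(x,u)=g_t^\star(\cdot|x).
\]
Then $(\pi^\star,\gamma^\star)$ satisfies every constraint in \eqref{eq:M} with equality, and $J(\pi^\star,\gamma^\star)=W^\star$. Whenever $(\pi^\star,\gamma)$ satisfies \eqref{eq:M},
\begin{equation}\label{eq:upper}
J(\pi^\star,\gamma)\le W^\star-\sum_{t=0}^N\lambda_t^\star\,\Et\,\Rc(\tilde f_t\|g_t^\star)\le W^\star .
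\end{equation}
\end{theorem}

The proof uses the following identity, which involves no probability.

\begin{lemma}\label{lem:id}
Let $\lambda\in\Lambda$ and $H_t=R+B\tp P_{t+1}B$. Along any solution of \eqref{eq:sys}, put
\[
e_t=u_t+K_tx_t,\qquad b_t=v_t-M_tx_t,\qquad
Y_t=\ln\frac{g_t(v_t|x_t)}{f(v_t)}-d_t-\half\|z_t\|^2 .
\]
Then
\begin{equation}\label{eq:id}
C=W_0(\bar x_0,\lambda)+\sum_{t=0}^N\Big(\lambda_tY_t+\half e_t\tp H_te_t+e_t\tp B\tp P_{t+1}b_t\Big).
\end{equation}
\end{lemma}

\begin{proof}
With $p=X_tAx_t$, the definitions give
\[
u_t=-R\inv B\tp p+e_t,\qquad v_t=p/\lambda_t+b_t,\qquad x_{t+1}=P_{t+1}\inv p+Be_t+b_t .
\]
Substitute these into the left side below. The mixed terms containing $p$ cancel, and we get
\begin{align*}
u_t\tp Ru_t+x_{t+1}\tp P_{t+1}x_{t+1}-\lambda_t\|v_t\|^2
={}&p\tp X_t\inv p+e_t\tp H_te_t\\
&+2e_t\tp B\tp P_{t+1}b_t-\lambda_tb_t\tp\Sigma_t\inv b_t .
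\end{align*}
By \eqref{eq:ric}, $p\tp X_t\inv p=x_t\tp(P_t-Q)x_t-\lambda_t\|z_t\|^2$. The formula for the Gaussian density gives
\begin{equation}\label{eq:Y}
Y_t=\half\big(\|v_t\|^2-b_t\tp\Sigma_t\inv b_t-\|z_t\|^2\big)-c_t/\lambda_t .
\end{equation}
Hence $\half(x_t\tp Qx_t+u_t\tp Ru_t+x_{t+1}\tp P_{t+1}x_{t+1}-x_t\tp P_tx_t)$ equals $c_t$ plus the $t$-th summand in \eqref{eq:id}. Sum over $t$.
\end{proof}

When $\Rc_t$ is finite, writing $\ln(g_t/f)=\ln(\tilde f_t/f)-\ln(\tilde f_t/g_t)$ shows that
\begin{equation}\label{eq:EY}
\Et[Y_t\,|\,x_t]=\Rc_t-d_t-\half\|z_t\|^2-\Rc(\tilde f_t\|g_t).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:worst}]
\emph{Attainment.} We have $W_0\ge c_t\ge\lambda_td_t>0$ for each $t$. So a minimizing sequence is bounded, and we may assume that it converges to some $\lambda^\star$. Suppose that $\lambda^\star_{t+1},\dots,\lambda^\star_N$ satisfy the inequalities defining $\Lambda$, which is vacuous for $t=N$. Then $P_{t+1}\to P^\star_{t+1}\succ0$ and $\lambda_t^\star\ge\max\eig(P_{t+1}^\star)>0$. Equality in the first inequality would give $c_t\to\infty$ along the sequence. By backward induction $\lambda^\star\in\Lambda$, and $\lambda^\star$ is a minimizer by continuity.

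\emph{The constraints are active.} Keep the Gaussian trajectory generated by $(\pi^\star,\gamma^\star)$ fixed, and let $G_t=\Et[\Rc_t-d_t-\half\|z_t\|^2]$. Take the expectation of \eqref{eq:id} for a variable $\lambda$ near $\lambda^\star$. Since
\[
e_t=(K_t-K_t^\star)x_t,\qquad \Et[b_t|x_t]=(M_t^\star-M_t)x_t,
\]
the two terms containing $e_t$ contribute $O(\|\lambda-\lambda^\star\|^2)$. So does $\Et\,\Rc(g_t^\star\|g_t)$, which is smooth in $\lambda$, nonnegative, and zero at $\lambda^\star$. By \eqref{eq:EY},
\[
J(\pi^\star,\gamma^\star)=W_0(\bar x_0,\lambda)+\sum_t\lambda_tG_t+O(\|\lambda-\lambda^\star\|^2).
\]
The left side does not depend on $\lambda$, and the gradient of $W_0(\bar x_0,\cdot)$ vanishes at $\lambda^\star$. Thus every $G_t$ is zero and $J(\pi^\star,\gamma^\star)=W^\star$.

\emph{Upper bound.} Let $(\pi^\star,\gamma)$ satisfy \eqref{eq:M}. If $x_t$ is square integrable, then $\Et\,\Rc_t<\infty$, so $v_t$ and $x_{t+1}$ are square integrable by \eqref{eq:moment}. We may therefore take the expectation of \eqref{eq:id} at $\lambda^\star$. Here $e_t=0$, so \eqref{eq:EY} and \eqref{eq:M} give \eqref{eq:upper}.
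\end{proof}

\section{Distributionally robust control policy}\label{sec:policy}

The next statement is \cite[Theorem 4.1]{FFZ} with \eqref{eq:M} in place of \eqref{eq:P}.

\begin{theorem}[Optimal policy under mean constraints]\label{th:main}
For $t=0,\dots,N$ and every $x\in\R^n$,
\[
V_t^{\rm M}(x)=\min_{\lambda\in\Lambda}W_t(x,\lambda),
\]
and the minimum is attained. If $\lambda^\star$ minimizes $W_0(\bar x_0,\cdot)$, then $\pi_t^\star(x)=-K_t^\star x$ is the unique optimal policy under \eqref{eq:M} for the initial state $\bar x_0$.
\end{theorem}

It remains to find an adversary that defeats each $\pi\ne\pi^\star$. The policy $\gamma^\star$ need not be admissible against $\pi$, because both sides of \eqref{eq:M} depend on the controller. We shall rescale it.

Throughout this section the matrices are evaluated at $\lambda^\star$. Let $\xi_0,\dots,\xi_N$ be independent $\Nc(0,I)$ vectors, and let $\E$ be the corresponding expectation. With $S_t=\Sigma_t^{1/2}\succ I$, realize the trajectory of $(\pi^\star,\gamma^\star)$ as the solution of \eqref{eq:sys} with
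\[
u_t^\star=-K_tx_t^\star,\qquad v_t^\star=M_tx_t^\star+S_t\xi_t .
\]
Let $w_t=v_t^\star-\xi_t$ be the perturbation of the nominal noise. For $a\ge0$, the law of $\xi_t+aw_t$ given $\xi_0,\dots,\xi_{t-1}$ is Gaussian with covariance $(I+a(S_t-I))^2$. By \eqref{eq:gauss}, its expected relative entropy with respect to $f$ is
\begin{equation}\label{eq:phi}
\phi_t(a)=\half\E\|\xi_t+aw_t\|^2-\tfrac n2-\ln|I+a(S_t-I)| .
\end{equation}
Theorem \ref{th:worst}, and differentiation using $\E[w_t\xi_t\tp]=S_t-I$, give respectively
\begin{equation}\label{eq:phi1}
\phi_t(1)=d_t+\half\E\|z_t^\star\|^2,\qquad
\phi_t'(1)=\E\big[(v_t^\star-S_t\inv\xi_t)\tp w_t\big].
\end{equation}

\begin{lemma}\label{lem:scale}
For every square integrable random vector $z$ of the same dimension as $z_t^\star$, there is a unique $a>0$ with $\phi_t(a)=d_t+\half\E\|z\|^2$. It satisfies
\[
(a-1)\phi_t'(1)\ge\E\big[(z-z_t^\star)\tp z_t^\star\big].
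\]
\end{lemma}

\begin{proof}
Drop the index $t$, and let $s_i>0$ be the eigenvalues of $S-I$. We have $\phi(0)=\phi'(0)=0$, and $\phi''(a)=\E\|w\|^2+\sum_is_i^2/(1+as_i)^2$ is positive and decreasing. So $\phi$ increases strictly from $0$ to $\infty$, which gives $a$.

The function $(\phi')^2-2\phi\phi''$ vanishes at $0$ and has derivative $-2\phi\phi'''\ge0$. It is therefore nonnegative, which says that $\sqrt\phi$ is concave. Comparing $\sqrt\phi$ with its tangent at $1$, and then using the Cauchy--Schwarz inequality, we obtain
\begin{align*}
(a-1)\phi'(1)&\ge2\sqrt{\phi(a)\phi(1)}-2\phi(1)\\
&=\sqrt{(2d+\E\|z\|^2)(2d+\E\|z^\star\|^2)}-2d-\E\|z^\star\|^2
\ \ge\ \E[z\tp z^\star]-\E\|z^\star\|^2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
After shifting time it suffices to treat the initial time $0$. Theorem \ref{th:worst} gives attainment and shows that the worst-case cost of $\pi^\star$ is $W^\star$. Let $\pi$ be any policy.

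\emph{The reply to $\pi$.} Solve \eqref{eq:sys} forwards with
\[
u_t=\pi_t(x_t),\qquad v_t=\xi_t+a_tw_t,
\]
where $a_t$ is the number given by Lemma \ref{lem:scale} for $z=z_t$. If some $u_t$ fails to be square integrable, put $a_s=0$ from the first such time on. In either case $\phi_t(a_t)\le d_t+\half\E\|z_t\|^2$ for all $t$.

To obtain an adversary policy, let $\gamma_t(x,u)$ be the conditional law of $v_t$ given $x_t=x$. By induction on $t$, the triple $(x_t,u_t,v_t)$ has the same law under $(\pi,\gamma)$ as in this construction. Hence $J(\pi,\gamma)=\E\,C$. Since $x_t$ is a function of $\xi_0,\dots,\xi_{t-1}$, the law $\gamma_t(x_t,u_t)$ is a conditional average of the Gaussian laws behind \eqref{eq:phi}. Convexity of relative entropy gives $\Et\,\Rc_t\le\phi_t(a_t)$, so $(\pi,\gamma)$ satisfies \eqref{eq:M}. If some $u_t$ is not square integrable, then $J(\pi,\gamma)=\infty$. We may thus assume that the whole trajectory is square integrable.

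\emph{Its cost.} The segment from $(x^\star,u^\star,v^\star)$ to $(x,u,v)$ consists of solutions of \eqref{eq:sys}. Let a dot denote the derivative along this segment at its starred end, so that $\dot x_t=x_t-x_t^\star$, $\dot z_t=z_t-z_t^\star$ and $\dot v_t=(a_t-1)w_t$. At that end $e_t=0$ and $b_t=S_t\xi_t$. Differentiating \eqref{eq:id} and \eqref{eq:Y} therefore gives
\[
\dot C=\sum_t\lambda_t^\star\Big((v_t^\star-S_t\inv\xi_t)\tp\dot v_t-\dot z_t\tp z_t^\star\Big)
+\sum_t\xi_t\tp\Big(\lambda_t^\star S_t\inv M_t\dot x_t+S_tP_{t+1}B\dot e_t\Big).
\]
The second sum has mean zero, because $\dot x_t$ and $\dot e_t$ are independent of $\xi_t$. Each term of the first sum has nonnegative mean, by \eqref{eq:phi1} and Lemma \ref{lem:scale}. So $\E\,\dot C\ge0$. Expanding the quadratic form $C$ around the starred trajectory, and dropping the nonnegative second-order terms in $x-x^\star$, we conclude that
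\begin{equation}\label{eq:lower}
J(\pi,\gamma)\ge W^\star+\half\sum_t\E\big[(u_t-u_t^\star)\tp R(u_t-u_t^\star)\big].
\end{equation}
Thus $V_0^{\rm M}(\bar x_0)=W^\star$, and $\pi^\star$ is optimal.

\emph{Uniqueness.} If $\pi$ is optimal, \eqref{eq:lower} gives $u_t=u_t^\star$ almost surely for all $t$. If $x_t=x_t^\star$ almost surely, then $a_t=1$ by \eqref{eq:phi1}, and so $x_{t+1}=x_{t+1}^\star$. By induction, $\pi_t(x_t^\star)=-K_tx_t^\star$ almost surely for all $t$. For $t\ge1$ the density of $x_t^\star$ is everywhere positive, so $\pi=\pi^\star$.
\end{proof}

\begin{corollary}[Worst-case distribution]
Under \eqref{eq:M}, the worst-case cost of $\pi^\star$ is attained exactly when $\tilde f_t=\Nc(M_t^\star x_t,\Sigma_t^\star)$ almost surely for all $t$.
\end{corollary}

\begin{proof}
Theorem \ref{th:worst} shows that this law is admissible and attains $W^\star$. By \eqref{eq:upper}, no other does.
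\end{proof}

\begin{remark}
Since $M_t=\Sigma_tP_{t+1}(A-BK_t)/\lambda_t$, this is the law in \cite[Corollary 4.1]{FFZ} evaluated at the optimal input. The case $B=0$ of Theorem \ref{th:main} is the version of \cite[Theorem 3.1]{FFZ} for mean constraints.
\end{remark}

\section{Pointwise constraints}\label{sec:point}

We turn to the problem as printed in \cite{FFZ}. The inductions proving Theorems 3.1 and 4.1 there need the expectation of the next value function, which has the form $\Et[\min_\lambda W_{t+1}(x_{t+1},\lambda)]$. They continue with $\min_\lambda\Et[W_{t+1}(x_{t+1},\lambda)]$. This is only an upper bound, because the minimizing multipliers depend on $x_{t+1}$. The next theorem shows that the gap cannot be repaired. We keep the notation of Theorem \ref{th:worst}.

\begin{theorem}\label{th:point}
Under \eqref{eq:P}, the worst-case cost of $\pi^\star$ is at most $W^\star$. The equality $V_0^{\rm P}(\bar x_0)=W^\star$ holds if and only if
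\begin{equation}\label{eq:cond}
(M_t^\star)\tp V\inv M_t^\star=E_1\tp E_1\qquad\text{for }t=1,\dots,N.
\end{equation}
In that case $\pi^\star$ is the unique optimal policy under \eqref{eq:P}.
\end{theorem}

\begin{proof}
The bound follows from \eqref{eq:upper}, since \eqref{eq:P} implies \eqref{eq:M}. Evaluate all quantities at $\lambda^\star$, write $\E^\star$ for the expectation under $(\pi^\star,\gamma^\star)$, and put
\[
\rho_t(x)=\Rc(g_t(\cdot|x)\|f)-d_t-\half\|E_1x\|^2=\half x\tp(M_t\tp M_t-E_1\tp E_1)x+\rho_t(0).
\]
By Theorem \ref{th:worst}, $\E^\star\rho_t(x_t)=0$.

Suppose that \eqref{eq:cond} holds. Then $\rho_t\equiv0$ for $t\ge1$, and $\rho_0(\bar x_0)=0$. So $\gamma^\star$ satisfies \eqref{eq:P} once we set $\gamma_0^\star(x,u)=f$ at the unvisited states $x\ne\bar x_0$. If $J(\pi,\gamma^\star)$ is finite, then the inputs, and hence the whole trajectory, are square integrable. Both $Y_t$ and $b_t$ have zero mean given $x_t$, so \eqref{eq:id} yields
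\[
J(\pi,\gamma^\star)=W^\star+\half\sum_t\Et[e_t\tp H_te_t].
\]
This proves $V_0^{\rm P}(\bar x_0)=W^\star$. It also proves uniqueness, because $H_t\succ0$ and $x_t$ has an everywhere positive density for $t\ge1$.

Suppose that \eqref{eq:cond} fails at some $t\ge1$. Then $\rho_t$ is a nonconstant polynomial with zero mean under a nondegenerate Gaussian law, so it is positive with positive probability. Let $Z=Y_t\,\mathbf 1\{\rho_t(x_t)>0\}$. By \eqref{eq:EY}, $\E^\star Z>0$, whereas $\Et Z\le0$ under $(\pi^\star,\gamma)$ for every $\gamma$ satisfying \eqref{eq:P}.

Under $\E^\star$ the noise trajectory is Gaussian, and $Z$ grows at most quadratically in it. So $s\mapsto\E^\star e^{-sZ}$ is finite near $0$, with negative derivative at $0$. Fix $s>0$ such that $\eta=1-\E^\star e^{-sZ}>0$. Apply \eqref{eq:young} with $h=-sZ$ to the laws of the noise trajectory under $(\pi^\star,\gamma)$ and $(\pi^\star,\gamma^\star)$. With the chain rule this gives
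\[
\sum_k\Et\,\Rc(\tilde f_k\|g_k)\ge\eta-s\,\Et Z\ge\eta .
\]
Since $\eta$ does not depend on $\gamma$, \eqref{eq:upper} gives $V_0^{\rm P}(\bar x_0)\le W^\star-\eta\min_k\lambda_k^\star<W^\star$.
\end{proof}

For $N=0$ condition \eqref{eq:cond} is empty, and the printed theorem is true. For longer horizons the condition is very restrictive.

\begin{corollary}\label{cor:false}
If $N\ge1$ and $\ker A\ne\ker E_1$, then $V_0^{\rm P}(\bar x_0)<\min_{\lambda\in\Lambda}W_0(\bar x_0,\lambda)$ for every $\bar x_0$.
\end{corollary}

\begin{proof}
By \eqref{eq:gains}, $\ker M_t^\star=\ker A$. So \eqref{eq:cond} would imply $\ker A=\ker E_1$.
\end{proof}

This covers every system with $N\ge1$, $E_1=0$ and $A\ne0$. It also covers the pendulum of \cite[Section 5]{FFZ}, where $A$ is an invertible $4\times4$ matrix and $E_1$ has one row.

\subsection{An example with no optimal linear policy}

The assertion about the policy also fails under \eqref{eq:P}. Take $n=m=N=1$, $A=B=Q=R=Q_2=V=1$ and $E_1=0$, with any $\bar x_0$ and any $d_0,d_1>0$. At the last step, a multiplier $\ell>1$ gives
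\[
K_1=\frac{\ell}{2\ell-1},\qquad H_1=2,\qquad
2\Rc(g_1(\cdot|x)\|f)=\frac{x^2}{(2\ell-1)^2}+\frac1{\ell-1}-\ln\frac{\ell}{\ell-1}.
\]
The last expression decreases strictly from $\infty$ to $0$ as $\ell$ increases. It thus equals $2d_1$ at a unique $\ell(x)$, which is continuous and strictly increasing in $|x|$. Let $\pi^\circ(x)=-x\ell(x)/(2\ell(x)-1)$, and let $U(x)$ be $W_1(x,\cdot)$ evaluated at $\lambda_1=\ell(x)$.

Apply \eqref{eq:id} and \eqref{eq:EY} to the last step alone, from $x_1=x$ and with multiplier $\ell(x)$. The input $\pi^\circ(x)$ has expected cost at most $U(x)$ under every admissible noise law. Any input $u$ has expected cost exactly $U(x)+(u-\pi^\circ(x))^2$ under the admissible law $g_1(\cdot|x)$.

Now let $\pi=(\pi_0,\pi_1)$ with $\pi_1$ linear. Its worst-case cost is finite by \eqref{eq:moment}. The function $\Delta=(\pi_1-\pi^\circ)^2$ vanishes at no more than three points. By dominated convergence there is $s>0$ such that $\exp(d_0+1-s\Delta(x_1))$ has mean at most $1$ when $v_0\sim f$. Then \eqref{eq:young} gives $\Et\,\Delta(x_1)\ge1/s$ whenever $\Rc_0\le d_0$. Replacing $\pi_1$ with $\pi^\circ$ therefore lowers the worst-case cost by at least $1/s$. No linear policy is optimal.

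\section{Extension}\label{sec:ext}

In \cite[Section 6]{FFZ} the budget also depends on the input, through $z_t=E_1x_t+E_2u_t$ with $E_1\tp E_2=0$. Only an upper bound is stated there, because the convexity argument is unavailable. Our proof does not use convexity of $W$, and under mean constraints it gives the exact solution.

\begin{theorem}
Let $z_t=E_1x_t+E_2u_t$ with $E_1\tp E_2=0$. Replace $R$ with $R+\lambda_tE_2\tp E_2$ in the definitions of $X_t$ and $K_t$, leaving the cost $C$ unchanged. Then Theorems \ref{th:worst} and \ref{th:main} hold for the constraints \eqref{eq:M} with this $z_t$.
\end{theorem}

\begin{proof}
Make the same replacement in $H_t$ and in the expansion that proves Lemma \ref{lem:id}. This adds $\lambda_t\|E_2u_t\|^2$ to the left side of the expansion. Since $\|z_t\|^2=\|E_1x_t\|^2+\|E_2u_t\|^2$, the identity \eqref{eq:id} holds with the new $z_t$. The recursion is still smooth in $\lambda$, with $P_t\succ0$, and $z_t$ is still linear in $(x_t,u_t)$. The rest of both proofs applies word for word.
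\end{proof}

\section{Conclusions}\label{sec:conc}

The Riccati formulas of \cite{FFZ} solve exactly the problem with one mean entropy budget per time step. This follows from one completion of squares and a scalar rescaling of the worst-case perturbation. With pointwise budgets the same formulas give a guaranteed cost, which equals the value precisely under \eqref{eq:cond}. When \eqref{eq:cond} fails we have not determined the optimal policy for pointwise budgets. The example shows that nonlinear feedback can then be necessary.

\appendix
\section{Relative entropy}\label{app}

The following facts are standard; see, for example, \cite{DE}. For $r\ge0$ and real $h$ we have $rh\le r\ln r-r+e^h$, with equality only at $r=e^h$. Take $r=p/q$ and integrate against $q$. For every function $h$ that is nonnegative or $p$-integrable, this gives
\begin{equation}\label{eq:young}
\int hp\le\Rc(p\|q)+\int e^hq-1 .
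\end{equation}
The choice $h=0$ shows that $\Rc(p\|q)\ge0$, with equality only for $p=q$. The choice $h(v)=\|v\|^2/4$ gives
\begin{equation}\label{eq:moment}
\tfrac14\int\|v\|^2p(v)\,dv\le\Rc\big(p\,\|\,\Nc(0,I)\big)+2^{n/2}.
\end{equation}
For $S\succ0$, direct integration gives
\begin{equation}\label{eq:gauss}
\Rc\big(\Nc(\mu,S^2)\,\|\,\Nc(0,I)\big)=\half\big(\|\mu\|^2+\tr S^2-n\big)-\ln|S| .
\end{equation}

\emph{Convexity.} The relative entropy of a mixture of densities, with respect to a fixed $q$, is at most the average of their relative entropies. This is Jensen's inequality for $r\ln r$.

\emph{Chain rule} (used only in Section \ref{sec:point}). Let $p$ and $q$ be laws of $(v_0,\dots,v_N)$, and let $p_t$ and $q_t$ be the conditional laws of $v_t$ given the past. Then $\Rc(p\|q)$ is the expectation under $p$ of $\sum_t\Rc(p_t\|q_t)$.

\end{document}
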